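# Optimal certificates for neural networks that know when they don't know

Claude

*Autonomous unpublished manuscript*

## Abstract

The CCU model of Meinke and Hein damps the confidence of a neural network using the ratio of two Gaussian mixtures. To obtain low confidence far from the data, it requires the out-distribution components to be wider than the $K$ in-distribution components. We ask what this variance gap does at finite distance. We show that in high dimension $d$ the region where the model can be confident has no spurious islands and is almost a union of $K$ convex bodies. As a result, $K$ convex programs give the largest certifiable radius up to an additive error of order $\log K/\sqrt d$ in the metric of the model, and of order $\log K/d$ in $\ell_\infty$. For CIFAR10 the latter error is below a third of a grey level. Both errors are optimal including their constants: improving either by a factor $1-\epsilon$ is NP-hard. Without the gap, the radius is NP-hard to approximate even within an exponential factor.

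## 1 Introduction

A classifier in a safety critical system should report low confidence on inputs that are unrelated to its task. ReLU networks fail at this, since their confidence typically grows with the distance from the training data (Hein et al., 2019). Meinke & Hein (2020) repair the problem with Certified Certain Uncertainty (CCU), which combines a network with Gaussian mixture models (GMMs) for the in- and out-distribution. They prove that the confidence becomes uniform far from the data, and they bound it on balls around a given input. To preserve the first guarantee during training, they keep every out-distribution component at least twice as wide as every in-distribution component. We call this constraint the *variance gap*.

The gap enters their analysis only through the tails of the mixtures, and their bound on balls does not use it. This leaves a basic question open. *What does the region in which CCU can be confident look like, and how accurately can one compute the distance to it?*

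Later work on certified out-of-distribution (OOD) detection turned to interval bound propagation (Bitterwolf et al., 2020; Meinke et al., 2022), and the second paper lists CCU as having no $\ell_\infty$-certificates. For general ReLU networks the robust radius is hard to approximate (Weng et al., 2018). Convexity yields efficient certificates for special models: feature-convex networks (Pfrommer et al., 2023), min-max affine functions (Anderson et al., 2023), and nearest neighbor and nearest prototype classifiers (Wang et al., 2019; Voráček & Hein, 2022). The last work is closest to ours. It solves one convex program per prototype and determines for which pairs of norms the exact problem is NP-hard. Emmanouilidis et al. (2026) certify classifiers with one Gaussian per class. These results do not cover a ratio of mixtures, where many components can jointly raise the confidence. We know of no earlier certificate for CCU with a bound on its error.

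We answer both parts of the question. Although a GMM can have more modes than components (Améndola et al., 2017), we prove that in high dimension every connected piece of the confident region contains an in-distribution centroid. We then give a polynomial time certificate whose error does not depend on the input, the positions of the centroids or the size of the out-distribution mixture. The error even decreases with the dimension. Our main result is that this error is exactly the threshold of NP-hardness. Finally, we show that a single narrow out-distribution component destroys both the geometry and the tractability.

## 2 The confident region of a calibrated classifier

### 2.1 The model

Fix a positive definite matrix $C$. We write $|x|=\|C^{-1/2}x\|_2$ for the *model norm* and $\varphi_s$ for the density of $N(0,s^2C)$ on $\mathbb R^d$. CCU uses the mixtures

$$
\hat p(x|i)=\frac1K\sum_{k=1}^K\varphi_{\sigma_k}(x-\mu_k),\qquad 
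\hat p(x|o)=\frac1{K_o}\sum_{l=1}^{K_o}\varphi_{\theta_l}(x-\nu_l).
$$

We split their ratio as

$$
r(x)=\frac{\hat p(x|i)}{\hat p(x|o)}=\sum_{k=1}^Kr_k(x),\qquad r_k(x)=\frac{\varphi_{\sigma_k}(x-\mu_k)}{K\,\hat p(x|o)}.
$$

Given a classifier $\hat p(y|x,i)$ with $M$ classes and a prior ratio $\lambda>0$, the model predicts

$$
\hat p(y|x)=\frac{\hat p(y|x,i)\,r(x)+\lambda/M}{r(x)+\lambda}\le\frac{r(x)+\lambda/M}{r(x)+\lambda}. \tag{1}
$$

Let $\sigma=\max_k\sigma_k$. The model has *gap* $\kappa$ if $\theta_l\ge\kappa\sigma$ for all $l$. The training procedure of CCU enforces $\kappa=2$.

### 2.2 The largest certifiable radius

The right side of (1) is the supremum of the confidence over all classifiers. For $\rho\in(1,M)$, it reaches $\rho/M$ exactly on the *confident region*

$$
\Omega=\{x\in\mathbb R^d: r(x)\ge\tau\},\qquad \tau=\lambda\,\frac{\rho-1}{M-\rho}.
$$

For a norm $\|\cdot\|$, a closed convex domain $X$ and an input $x_0\in X$, put

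$$
R^*=\inf\{\|x-x_0\| : x\in\Omega\cap X\}.
$$

This is the largest radius on which low confidence can be certified without inspecting the network. For $\kappa>1$ we abbreviate

$$
\omega=\sqrt{1-\kappa^{-2}},\qquad \Lambda=d\log\kappa-\log\tau .
$$

All logarithms are natural. The quantity $\Lambda$ grows linearly in $d$ because the Gaussians are normalized, and this is the source of our bounds.

## 3 Provably optimal guarantees at finite distance from the training data

We first describe the shape of $\Omega$, then derive a certificate, and then show that it cannot be improved. The starting point is that the gap makes every $r_k$ log-concave, however complicated the out-distribution mixture is. A sum of log-concave functions can still have additional local maxima. The first theorem shows that these occur only at very large values of $r$.

**Theorem 3.1.** *Let the model have gap $\kappa>1$ and let $m=\min\{d,K\}$. At every local maximum $x$ of $r$ there is an index $k$ with*

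$$
r_k(x)\ge \frac1K\,\kappa^d\,e^{-m\omega^2/2}.
$$

*If $\Lambda\ge\log K+m\omega^2/2$, then every connected component of $\Omega$ contains a centroid $\mu_k$. In particular, $\Omega$ has at most $K$ components.*

Appendix B contains the proof and shows that the constant $\omega^2/2$ is sharp. The argument extends to ratios the trace argument that Zickert & Yarman (2019) use to locate the modes of a single GMM.

The next theorem locates the boundary of $\Omega$. Its error terms are

$$
\Delta=\frac{\sqrt2\,\sigma}{\omega}\Big(\sqrt\Lambda-\sqrt{\Lambda-\log K}\Big),\qquad 
\eta=1-\Big(1-\frac{\log K}{\Lambda}\Big)^{\frac1{1+\omega}} .
$$

For fixed $\kappa,\tau$ and $\log K=o(d)$ they satisfy

$$
\Delta\sim\frac{\sigma\log K}{\omega\sqrt{2d\log\kappa}},\qquad 
\eta\sim\frac{\log K}{(1+\omega)\,d\log\kappa}. \tag{2}
$$

**Theorem 3.2.** *Let the model have gap $\kappa>1$, with $K\ge2$ and $\Lambda\ge\log K$. The sets $S_k=\{x:r_k(x)\ge\tau/K\}$ are compact and convex, and they cover $\Omega$. Conversely, for every $x\in S_k$ there is a point $x'=x+t(\mu_k-x)$ with*

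$$
x'\in\Omega,\qquad 0\le t\le\eta,\qquad |x'-x|\le\Delta .
$$

The covering loses a factor $K$ in the value of $r$. However, $r_k$ rises so steeply towards its centroid that a very short step recovers this factor. Distances to the sets $S_k$ are therefore almost exact certificates.

**Corollary 3.1.** *In the setting of Theorem 3.2, let $X$ contain $\mu_1,\dots,\mu_K$ and define*

$$
R=\min_{k}\ \min_{x\in S_k\cap X}\|x-x_0\|. \tag{3}
$$

*(a) For the model norm, $R\le R^*\le R+\Delta$.*

*(b) For every norm, $R\le R^*\le R+\eta\operatorname{diam}X$. In particular, $R\le R^*\le R+\eta$ for $\ell_\infty$ and $X=[0,1]^d$.*

*Suppose the parameters are rational, $X$ is $\mathbb R^d$ or $[0,1]^d$, and the norm is $\ell_1$, $\ell_2$, $\ell_\infty$ or the model norm. Then $R$ can be computed to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$.*

Both results are proved in Appendix C. The certificate (3) treats the in-distribution components one at a time, so one might expect a joint analysis to do better. Our main theorem rules this out whenever $d$ and $K$ are polynomially related.

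**Theorem 3.3.** *Fix rational numbers $\kappa>1$, $\tau>0$, $c>0$ and $\epsilon\in(0,1)$. Consider models with $C=I$, all $\sigma_k=\sigma$, all $\theta_l=\kappa\sigma$, $d=\lceil K^c\rceil$ and $\Lambda\ge\log K$. It is NP-hard to compute a number $\tilde R$ satisfying*

*(a) $\tilde R\le R^*\le\tilde R+(1-\epsilon)\Delta$, for the model norm and $X=\mathbb R^d$;*

*(b) $\tilde R\le R^*\le\tilde R+(1-\epsilon)\eta$, for $\ell_\infty$ and $X=[0,1]^d$, with all centroids in $X$.*

The reduction is in Appendix D. Thus the errors $(1+\epsilon)\Delta$ and $(1+\epsilon)\eta$ are attainable in polynomial time, while $(1-\epsilon)\Delta$ and $(1-\epsilon)\eta$ are not, unless P $=$ NP. Inspecting the network does not remove the obstruction. For a constant classifier with confidence above $\rho/M$, the set on which the actual confidence of CCU reaches $\rho/M$ is again a superlevel set of $r$.

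The last theorem shows that the gap is responsible for all our positive results.

**Theorem 3.4.** *Fix rational numbers $\tau>0$ and $\theta_0\in(0,1)$. Let $C=I$, $X=\mathbb R^d$ and all $\sigma_k=1$, and use the model norm. It is NP-hard to distinguish $R^*\le d^2$ from $R^*\ge2^d$ in each of the following cases.*

*(a) All $\theta_l$ equal $1$.*

*(b) $K=1$, one out-distribution component has width $\theta_0$, and all others have width $2$.*

*In case (b), for large $d$ and $K_o=2d$, the region $\Omega$ can have $2^{d-1}$ components that contain no in-distribution centroid.*

We prove this in Appendix E. The models in (b) still have uniform confidence at infinity, because one wide component suffices for $r(x)\to0$. Requiring *all* out-distribution components to be wide is therefore more than the asymptotic guarantee needs, but it is what makes CCU verifiable.

## 4 Evaluation of the bounds

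We evaluate the guarantees for the hyperparameters of Meinke & Hein (2020): $K=100$, $\kappa=2$, $\lambda=1$ and $\rho=1.1$. The numbers follow from our formulas and hold for every outcome of training, so no models were trained for this section.

| Dataset | $d$ | $M$ | $\Lambda$ | $\Delta$ | $\eta$ |
|---|---|---|---|---|---|
| MNIST, FMNIST | 784 | 10 | 547.9 | $0.161\,\sigma$ | $1.16/255$ |
| SVHN, CIFAR10 | 3072 | 10 | 2133.8 | $0.082\,\sigma$ | $0.30/255$ |
| CIFAR100 | 3072 | 100 | 2136.2 | $0.082\,\sigma$ | $0.30/255$ |

**Table 1:** Worst-case error of the certificate (3), rounded up. The $\ell_\infty$-error $\eta$ assumes that the $\mu_k$ lie in $[0,1]^d$.

**Spurious islands:** Theorem 3.1 applies once $\Lambda\ge42.2$, which holds by a wide margin on all five datasets.

**Comparison with the original certificate:** Corollary 3.1 of Meinke & Hein (2020) bounds $r$ on a ball of radius $s$ by a number $b(s)$. It is obtained from $r(x_0)$ by replacing each $|x_0-\mu_k|$ with $\max\{|x_0-\mu_k|-s,0\}$ and each $|x_0-\nu_l|$ with $|x_0-\nu_l|+s$. Fix a model as in Theorem 3.2, take $X=\mathbb R^d$ and let $\bar\theta=\max_l\theta_l$. For $a\in[0,1]$ and $|x_0|\to\infty$,

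$$
\frac{2\log b(a|x_0|)}{|x_0|^2}\longrightarrow\frac{(1+a)^2}{\bar\theta^2}-\frac{(1-a)^2}{\sigma^2}.
$$

The function $b$ is increasing, and $R^*=|x_0|+O(1)$ because $\Omega$ is compact and nonempty. Hence the original certificate asymptotically attains the fraction $(\bar\theta-\sigma)/(\bar\theta+\sigma)$ of $R^*$. This is one third when $\bar\theta=2\sigma$. Its error grows linearly with the distance, whereas the error of (3) never exceeds $\Delta$.

**Inputs close to the data:** Meinke et al. (2022) observe that CCU gives no guarantees for OOD images close to the in-distribution. An almost exact certificate need not be large on such images. It does identify the cause of a failure, since there is a point of $\Omega$ within $\ell_\infty$-distance $R+\eta$ of the input.

**More powerful density models:** Theorems 3.1 and 3.2 use only that $\hat p(x|o)$ is the convolution of some probability measure with $\varphi_{\kappa\sigma}$. They therefore cover kernel density estimates and latent variable models with an arbitrary decoder, provided the Gaussian noise is wide enough. Theorem 3.2 also allows full in-distribution covariances $\Sigma_k\preceq\sigma^2C$. Solving (3) then requires a way to evaluate $\hat p(x|o)$.

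## 5 Conclusion

The variance gap of CCU was introduced to control the confidence at infinity. We have shown that it also determines the geometry and the complexity of the model at finite distance. With the gap, the confident region in high dimension has no spurious islands, and the distance to it can be computed up to the errors in (2). No polynomial time method has a smaller leading constant unless P $=$ NP. Without the gap, even very rough approximation is NP-hard. A natural next step is to use the certificate (3) as a training objective for the mixtures.

## A Appendix - Consequences of the variance gap

A linear change of variables lets us assume $C=I$. Put $\theta=\kappa\sigma$ and $\kappa_k=\theta/\sigma_k\ge\kappa$. By the gap, $\hat p(\cdot|o)=\pi*\varphi_\theta$ for the probability measure $\pi=\frac1{K_o}\sum_lN(\nu_l,(\theta_l^2-\theta^2)I)$. Define

$$
V(x)=-\log\int e^{-|x-\nu|^2/(2\theta^2)}\,d\pi(\nu)\ \ge 0 .
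$$

Let $\mathbb E_x$ denote expectation in $\nu$ under the probability measure proportional to $e^{-|x-\nu|^2/(2\theta^2)}d\pi(\nu)$. Jensen's inequality for the concave function $-a\log a$, applied under $\pi$ to $a=e^{-|x-\nu|^2/(2\theta^2)}$, gives

$$
\mathbb E_x|x-\nu|^2\le2\theta^2V(x). \tag{4}
$$

Differentiation gives $\nabla V=\theta^{-2}\mathbb E_x(x-\nu)$ and $\nabla^2V=\theta^{-2}I-\theta^{-4}\operatorname{Cov}_x(\nu)$. Therefore

$$
|\nabla V|\le\sqrt{2V}/\theta,\qquad\nabla^2V\preceq\theta^{-2}I. \tag{5}
$$

These estimates are standard in empirical Bayes theory (Jiang & Zhang, 2009; Saha & Guntuboyina, 2020). Now set

$$
u_k(x)=\frac{|x-\mu_k|}{\sigma_k},\qquad Q_k=\frac{u_k^2}{2}-V,\qquad\Lambda_k=d\log\kappa_k-\log\tau\ge\Lambda .
$$

Then $r_k=\kappa_k^de^{-Q_k}/K$, so

$$
S_k=\{Q_k\le\Lambda_k\},\qquad \{r_k\ge\tau\}=\{Q_k\le\Lambda_k-\log K\}. \tag{6}
$$

By (5), $\nabla^2Q_k\succeq(\omega^2/\sigma^2)I$. Hence both sets in (6) are compact and convex, and $r(x)\to0$ as $|x|\to\infty$. Since $Q_k(\mu_k)\le0$, both sets contain $\mu_k$ when $\Lambda\ge\log K$.

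## B Appendix - Proof of Theorem 3.1

Let $x$ be a local maximum of $r$. The function $\hat p(\cdot|i)-r(x)\hat p(\cdot|o)$ vanishes at $x$ and is nonpositive nearby. Thus

$$
\frac{\nabla^2\hat p(x|i)}{\hat p(x|i)}\preceq\frac{\nabla^2\hat p(x|o)}{\hat p(x|o)}
=\frac{\mathbb E_x(x-\nu)(x-\nu)^T}{\theta^4}-\frac{I}{\theta^2}.
$$

Take the trace over an $m$-dimensional subspace containing all vectors $x-\mu_k$. On the left we obtain a convex combination of the numbers $(u_k^2-m)/\sigma_k^2$. By (4), the right side gives at most $(2V-m)/\theta^2$. So some $k$ satisfies $u_k^2-m\le\kappa_k^{-2}(2V-m)$, that is,

$$
2Q_k(x)\le(1-\kappa_k^{-2})(m-2V)\le(1-\kappa_k^{-2})\,m .
$$

Since $m\le d$, the function $s\mapsto d\log s-\frac m2(1-s^{-2})$ is increasing on $[1,\infty)$. Therefore

$$
\log\big(Kr_k(x)\big)=d\log\kappa_k-Q_k(x)\ge d\log\kappa-m\omega^2/2 ,
$$

which is the first claim.

Now assume $\Lambda\ge\log K+m\omega^2/2$. Let $U$ be the union of the components of the compact set $\Omega$ that contain a centroid. There are at most $K$ of them, so $U$ is closed. By the first claim, every local maximum of $r$ lies in some set $\{r_k\ge\tau\}$. This is a convex subset of $\Omega$ containing $\mu_k$, so every local maximum lies in $U$.

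Suppose a component contains a point with $r>\tau$. A maximizer of $r$ on that component is then an interior point of it, and so is a local maximum. This shows $\{r>\tau\}\subset U$. A point of $\Omega\setminus U$ would therefore have a neighborhood on which $r\le\tau$. It would be a local maximum outside $U$, which is impossible. Hence $\Omega=U$. ∎

**Sharpness.** We use the configuration of Zickert & Yarman (2019). Take $K=2d$ centroids $\pm ae_j$ of width $1$, and one out-distribution component of width $\kappa$ at the origin. Then

$$
r(x)=\kappa^de^{-a^2/2-\omega^2|x|^2/2}\;\frac1d\sum_{j=1}^d\cosh(ax_j).
$$

For $0<a^2<d\omega^2$ the origin is a strict local maximum. If $\Lambda$ is slightly larger than $a^2/2$, a small component of $\Omega$ surrounds the origin and contains no $\mu_k$. Spurious islands thus occur for $\Lambda$ arbitrarily close to $m\omega^2/2$.

## C Appendix - Proofs of Theorem 3.2 and Corollary 3.1

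**Proof of Theorem 3.2.** Compactness and convexity were shown in Appendix A. If $r(x)\ge\tau$, some $r_k(x)$ is at least $\tau/K$, so the $S_k$ cover $\Omega$.

Let $x\in S_k$. If $r_k(x)\ge\tau$, take $x'=x$. Otherwise put $x_s=\mu_k+s(x-\mu_k)$ and $Q(s)=Q_k(x_s)$. By (6),

$$
Q(0)\le0\le\Lambda_k-\log K<Q(1)\le\Lambda_k .
$$

Let $s_0$ be the largest $s\in[0,1]$ with $Q(s)=\Lambda_k-\log K$, and put $x'=x_{s_0}$. Then $x'\in\Omega$, and $Q>0$ on $(s_0,1]$.

On this interval write $u=u_k(x_s)$ and $v=\sqrt{2V(x_s)}$, so that $2Q=u^2-v^2$ and $u>v$. Using (5) and $|x_s-\mu_k|\le\sigma u$, we get

$$
sQ'(s)=u^2-\langle\nabla V(x_s),x_s-\mu_k\rangle\ge u\,(u-v/\kappa). \tag{7}
$$

We bound the right side in two ways.

First, $(1-\omega)(1+\omega)=\kappa^{-2}$ implies $uv/\kappa\le\frac{1-\omega}2u^2+\frac{1+\omega}2v^2$. Thus $sQ'\ge(1+\omega)Q$, and integration gives $Q(s)\le s^{1+\omega}\Lambda_k$. Letting $s\downarrow s_0$ yields

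$$
s_0^{1+\omega}\ge1-\frac{\log K}{\Lambda_k}\ge1-\frac{\log K}{\Lambda}.
$$

Hence $t=1-s_0\le\eta$.

Second, the identity

$$
(u-v/\kappa)^2-\omega^2(u^2-v^2)=(u/\kappa-v)^2
$$

implies $u-v/\kappa\ge\omega\sqrt{2Q}$. Since $u\ge s|x-\mu_k|/\sigma$, inequality (7) gives $(\sqrt Q)'\ge\omega|x-\mu_k|/(\sqrt2\sigma)$. Integrating,

$$
|x'-x|=(1-s_0)|x-\mu_k|\le\frac{\sqrt2\sigma}{\omega}\Big(\sqrt{\Lambda_k}-\sqrt{\Lambda_k-\log K}\Big)\le\Delta .
$$

The last step holds because the bracket decreases in $\Lambda_k$. ∎

For covariances $\Sigma_k\preceq\sigma^2I$, the same proof applies with $u_k=|\Sigma_k^{-1/2}(x-\mu_k)|$ and $\kappa_k^d=\theta^d/\sqrt{\det\Sigma_k}$.

**Proof of Corollary 3.1.** The covering gives $R\le R^*$. Let $x\in S_k\cap X$ attain (3). The point $x'$ of Theorem 3.2 lies in $\Omega\cap X$, because $X$ is convex and contains $\mu_k$. Hence $R^*\le R+\|x'-x\|$, which gives (a) and (b).

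For the running time we use the ellipsoid method (Grötschel et al., 1988, Section 4.3). It minimizes an efficiently computable convex function over a convex body to accuracy $\delta$, in time polynomial in the input length and $\log(1/\delta)$. It requires an inscribed ball, a circumscribed ball and a weak membership oracle.

- The set $S_k$ contains the ball of radius $\sigma_k$ around $\mu_k$, since there $Q_k\le\frac12\le\log K\le\Lambda_k$. As $\mu_k\in X$, this gives an explicit ball inside $S_k\cap X$.
- The bound $\hat p(x|o)\ge\varphi_{\theta_1}(x-\nu_1)/K_o$ places $S_k$ inside an explicit ball.
- The function $\log r_k$ is a quadratic minus a log-sum-exp of quadratics, so it can be evaluated to polynomially many bits. If $Q_k(x)\le\Lambda_k+\delta'$ with $\delta'\le\Lambda_k$, then by convexity moving the fraction $\delta'/\Lambda_k$ of the way to $\mu_k$ leads into $S_k$. Approximate evaluation therefore gives a weak membership oracle. ∎

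## D Appendix - Proof of Theorem 3.3

We use the following theorem of Zuckerman (2007), which derandomizes a result of Håstad (1999). For each fixed $\gamma\in(0,\frac12)$, it is NP-hard to distinguish $n$-vertex graphs with independence number $\alpha\ge n^{1-\gamma}$ from those with $\alpha\le n^\gamma$. Throughout, $n$ is sufficiently large and implied constants may depend on the fixed parameters.

### D.1 Encoding a graph by Gaussian components

In the spirit of Motzkin & Straus (1965), we first express $\alpha$ as a continuous maximum. For $y\in\mathbb R^n$ let $a_k(y)=4n^2y_k$. Let $\mathcal B$ consist of the following affine functions: $0$, the function $na_k$ for each vertex $k$, and the function $a_k+a_l+2n$ for each edge $\{k,l\}$. Put

$$
F(y)=\frac{\sum_{k=1}^ne^{a_k(y)}}{\sum_{b\in\mathcal B}e^{b(y)}} .
$$

**Lemma D.1.** *We have $F\le2\alpha$ everywhere. There is a point $y^*$ with $\|y^*\|_\infty\le1/n$ and $F(y^*)\ge\alpha/(2e)$.*

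*Proof.* Let $D\ge1$ be the denominator at $y$. The vertices with $e^{a_k}>e^{-n}\sqrt D$ form an independent set, since an edge between two of them would contribute more than $D$ to the denominator. Each of them has $e^{a_k}\le D^{1/n}\le D$. The numerator is therefore at most $\alpha D+ne^{-n}\sqrt D\le2\alpha D$.

Choose $y^*$ so that $a_k=-1$ on a maximum independent set and $a_k=-4n$ elsewhere. The numerator is at least $\alpha/e$, and the denominator is at most $1+ne^{-n}+n^2e^{-2n}\le2$. ∎

The mixture weights of CCU are fixed, so we must realize affine functions by moving centroids. Write $x=(t,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^{d-n-1}$. For $s,H>0$ and $a(y)=\langle w,y\rangle+w_0$, define the *tilt* of $\varphi_s(x-He_1)$ by $a$ to be the Gaussian of width $s$ with centroid

$$
(H+s^2\xi,\ s^2w,\ 0),\qquad \xi=-\frac{w_0+s^2|w|^2/2}{H}.
$$

Expanding the square shows that its density is

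$$
\varphi_s(x-He_1)\exp\big(a(y)+\xi t-s^2\xi^2/2\big). \tag{8}
$$

### D.2 The hard models

Fix $\gamma=\epsilon/4$ and an integer $j\ge13/c$. Put

$$
K=n^j,\qquad K_o=|\mathcal B|^j,\qquad d=\lceil K^c\rceil\ge n^{13},\qquad \Lambda'=\Lambda+\log(K_o/K).
$$

Then $\Lambda'\sim\Lambda\sim d\log\kappa$. Let $\beta\in(0,1)$ be a constant, chosen below. Take rationals $A$ and $B$ within $1/d$ of $\sqrt{2\Lambda'/(1-\beta^2)}$ and $\beta\sqrt{2\Lambda'/(1-\beta^2)}$, respectively. Set $G=A-B/\kappa$. The numbers $A,B,G$ are of order $\sqrt d$, and $(A^2-B^2)/2=\Lambda'+o(1)$.

The model has the following components.

- For each $j$-tuple of vertices, the in-distribution contains the tilt of $\varphi_1(x-Ae_1)$ by $a_{k_1}+\dots+a_{k_j}$.
- For each $j$-tuple from $\mathcal B$, the out-distribution contains the tilt of $\varphi_\kappa(x-\kappa Be_1)$ by $b_1+\dots+b_j$.

This model can be written down in polynomial time. All slopes have norm $O(n^3)$ and all constant terms are $O(n)$, so every $\xi$ is $O(n^6/\sqrt d)=o(1)$. Moreover,

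$$
\frac{\varphi_1(x-Ae_1)}{\varphi_\kappa(x-\kappa Be_1)}=\kappa^d\exp\Big(-\frac{A^2-B^2}2+Gt-\frac{\omega^2}2|x|^2\Big).
$$

Combining this with (8) gives, for all $x\in\mathbb R^d$,

$$
\log\frac{r(x)}\tau=Gt-\frac{\omega^2}2|x|^2+j\log F(y)+E(x),\qquad|E(x)|\le|t|+1. \tag{9}
$$

Define

$$
t_-=\frac{\gamma\log K+j+1}{G-1},\qquad t_+=\frac{(1-\gamma)\log K-2j-2}{G+1}.
$$

Both numbers lie in $(0,\frac12)$, and

$$
t_+-t_-=(1-2\gamma+o(1))\frac{\log K}{G}. \tag{10}
$$

*Small independence number.* If $\alpha\le n^\gamma$, then $j\log F\le\gamma\log K+j$. By (9), a point of $\Omega$ with $t<0$ satisfies $0\le-(G-1)|t|+\gamma\log K+j+1$. Hence $\Omega\subset\{t\ge-t_-\}$.

*Large independence number.* If $\alpha\ge n^{1-\gamma}$, then $j\log F(y^*)\ge(1-\gamma)\log K-2j$. The point $x^*=(-t_+,y^*,0)$ has $|x^*|^2\le2$, so (9) gives $x^*\in\Omega$.

### D.3 The two constants

**(a)** Take $\beta=1/\kappa$. Then $A\sim\sqrt{2\Lambda}/\omega$ and $G\sim\omega\sqrt{2\Lambda}$, so $\log K/G\sim\Delta$. Let $x_0=-Ae_1$. For small $\alpha$ we have $R^*\ge A-t_-$. For large $\alpha$,

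$$
R^*\le\sqrt{(A-t_+)^2+1}\le A-t_++1/A .
$$

Since $\log K\to\infty$, we have $1/A=o(\Delta)$. By (10), the two bounds differ by $(1-\epsilon/2+o(1))\Delta$.

**(b)** Take $\beta=1/(\kappa(1+\omega))$. Then $1-\beta^2=2\omega/(1+\omega)$ and $1-\beta/\kappa=\omega$. It follows that $GA\sim\omega A^2\sim(1+\omega)\Lambda$, so $\log K/(GA)\sim\eta$.

Let $L=A+2$ and $X=[-1,A+1]\times[-L/2,L/2]^{d-1}$. The first coordinate of each centroid is $A+o(1)$ or $A/(1+\omega)+o(1)$, and its other coordinates are $O(n^3)=o(A)$. So the cube $X$ contains all centroids, and it contains $x^*$.

Let $x_0=-e_1$. In the $\ell_\infty$-norm we have $R^*\ge1-t_-$ for small $\alpha$, and $R^*\le1-t_+$ for large $\alpha$. Now translate and scale by $1/L$, so that $X$ becomes $[0,1]^d$ and $\sigma=1/L$. This preserves the density ratio. By (10), the two bounds then differ by $(1-\epsilon/2+o(1))\eta$.

In both cases the difference exceeds the permitted error, and both bounds are computable in polynomial time. The number $\tilde R$ therefore distinguishes small from large independence number. ∎

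## E Appendix - Proof of Theorem 3.4

In both parts $d=n+1$, $x=(t,y)$ and $x_0=0$. All parameters have polynomially many bits.

**(a)** Start from a graph as in Appendix D, with $\gamma=\frac14$. Let $K=n$, $K_o=|\mathcal B|$ and $H=4^d$, and let $c_0$ be an integer within $1$ of $\log(\tau K/K_o)-\frac12\log n$. The in-distribution consists of the tilts of $\varphi_1(x-He_1)$ by the functions $a_k+c_0$. The out-distribution consists of its tilts by the functions in $\mathcal B$.

Every $\xi$ is $O(n^64^{-d})$. By (8),

$$
\Big|\log\frac{r(x)}\tau-\log\frac{F(y)}{\sqrt n}\Big|\le2\qquad\text{for }|x|\le2^d .
$$

If $\alpha\ge n^{3/4}$, Lemma D.1 gives $(0,y^*)\in\Omega$, so $R^*\le1$. If $\alpha\le n^{1/4}$, the ball $|x|\le2^d$ does not meet $\Omega$.

**(b)** We reduce from 3-SAT with $n$ variables and $O(n^3)$ clauses of three literals each. Give the two literals of the $k$-th variable the values $y_k$ and $-y_k$. Let $\mathcal L$ consist of the affine functions $0$ and $\pm y_k-n$, together with, for each clause, $-n$ minus the sum of its literal values. Put $J=|\mathcal L|$. A point $y\in\{\pm n\}^n$ encodes a satisfying assignment exactly when $\ell(y)\le0$ for all $\ell\in\mathcal L$.

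*Construction.* Set

$$
W=2^{3d},\quad H=2^{8d},\quad g=\frac1{\theta_0}-1,\quad h=\frac{1+1/\theta_0}2,\quad q=\frac h2-\frac38,\quad Z=Ht-h|x|^2 .
$$

Both $g$ and $q$ are positive. The in-distribution is $\varphi_1(x-He_1)$. A direct calculation gives

$$
\frac{\varphi_{\theta_0}(x-\theta_0He_1)}{\varphi_1(x-He_1)}=\theta_0^{-d}e^{gZ},\qquad
\frac{\varphi_2(x-2He_1)}{\varphi_1(x-He_1)}=2^{-d}e^{-Z/2-q|x|^2}.
$$

The out-distribution has $K_o=J+1$ components. One is the tilt of $\varphi_{\theta_0}(x-\theta_0He_1)$ by a constant $c_1$. The others are the tilts of $\varphi_2(x-2He_1)$ by $W\ell+c_2$ for $\ell\in\mathcal L$. Here $c_1$ and $c_2$ are integers within $1$ of

$$
d\log\theta_0+\log\frac{K_o}\tau-3\qquad\text{and}\qquad d\log2+\log\frac{K_o}{\tau J}+qn^3-3,
$$

respectively. Every $\xi$ is $O(W^2/H)=O(4^{-d})$. For $|x|\le2^d$, formula (8) therefore gives

$$
\frac\tau{r(x)}=e^{E(x)-3}\Big(e^{gZ}+\frac1J\sum_{\ell\in\mathcal L}e^{W\ell(y)-Z/2+q(n^3-|x|^2)}\Big),\qquad|E(x)|\le2. \tag{11}
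$$

*Satisfying assignments give confident points.* Let $y\in\{\pm n\}^n$ encode a satisfying assignment. The function $Z$ is negative at $t=0$ and positive at $t=1$, so it vanishes at some $t\in(0,1)$. At that point $|x|^2\ge n^3$, and (11) gives $\tau/r\le2/e<1$. Hence $(t,y)\in\Omega$ and $R^*\le\sqrt{n^3+1}\le d^2$.

*Confident points give satisfying assignments.* Let $x\in\Omega$ with $|x|\le2^d$, and put $\bar\ell=\max_{\ell\in\mathcal L}\ell(y)\ge0$. The bracket in (11) is at most $e^5$, so

$$
Z\le5/g,\qquad W\bar\ell-Z/2+q(n^3-|x|^2)\le5+\log J .
$$

Together with $|x|^2\le4^d$, these inequalities imply

$$
|Z|=O(4^d),\qquad\bar\ell=O(2^{-d}),\qquad|x|^2\ge n^3-O(\log n).
$$

The first bound gives $t=(Z+h|x|^2)/H=o(1)$. The second gives $|y_k|\le n+O(2^{-d})$ for all $k$. The third then forces $y_k^2\ge n^2-O(\log n)$, so $|y_k|=n+o(1)$ for all $k$. If the signs of $y$ violated a clause, we would have $\bar\ell\ge2n-o(1)$, a contradiction. An unsatisfiable formula therefore has $R^*\ge2^d$.

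*Number of islands.* Take the formula with no clauses, for which $K_o=2n+2=2d$. Inside the ball $|x|\le2^d$, the region $\Omega$ lies within $\ell_\infty$-distance $o(1)$ of the points $(0,y)$ with $y\in\{\pm n\}^n$. It meets the neighborhood of each of these points. The neighborhoods are disjoint and lie in the interior of the ball, while the centroid $He_1$ lies outside it. So $\Omega$ has at least $2^n=2^{d-1}$ components without an in-distribution centroid. ∎
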